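\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\let\phi=\varphi
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Small gain networks and lower bounds on the coupling,\\
growth and degree of ISS Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of $n\ge2$ input-to-state stable (ISS) systems with
quadratic ISS Lyapunov functions, exponential decay and linear gains.
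Under the small gain condition, the construction of Dashkovskiy,
R\"uffer and Wirth gives an ISS Lyapunov function that is the maximum of
$n$ quadratic forms. We determine what it costs to do without this
maximum. For every strongly connected graph and arbitrarily small gains
we construct a polynomial network of degree five for which no ISS
Lyapunov function of polynomial growth is a sum of terms that each omit
a subsystem, and no global Lyapunov function is rational. For polynomial
rings of odd degree $m\ge5$ and gain $\eps<1$, sums of terms in $k<n$
subsystems need growth $\exp\big((m-1)\log^2R/(2k\log(1/\eps))\big)$ on
balls of radius $R$ in the worst case. This is exact to leading order in
the exponent. For smooth networks the gains give no bound on the growth
at all. On a ball of radius $R$, polynomial networks have polynomial
Lyapunov functions of degree $O(\log R)$, and this order is attained.
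\end{abstract}

\section{Introduction}

A Lyapunov function for a large scale system is most useful if it can be
assembled from small pieces. In the framework of input-to-state
stability (ISS) \cite{Son89}, such a construction was given for two
subsystems in \cite{JMW96} and for arbitrary finite networks by
Dashkovskiy, R\"uffer and Wirth \cite{DRW10}. They derive from a small
gain condition a path $\sigma$ along which the gain operator is
strictly below the identity, and combine the ISS Lyapunov functions
$V_i$ of the subsystems into
\begin{equation}\label{eq:max}
V(x)=\max_{i=1,\dots,n}\sigma_i^{-1}(V_i(x_i)).
\end{equation}
This formula has two features that one would like to remove. It compares
all subsystems with each other, however sparse the network is. It is
also only piecewise polynomial, even for polynomial dynamics, quadratic
$V_i$ and linear gains.

The first feature is absent from the sum-type functions
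$\sum_i\lambda_i(V_i(x_i))$ constructed in \cite{DIW11,IDW12,IJDR13}.
These are the basis of the approximation results for neural networks in
\cite{Gru21}. They can also handle integral ISS subsystems, for which
the max-type construction fails \cite{IDW12}. In \cite{DIRR15} there are
stable monotone systems that admit neither type. We are not aware of a
lower bound on the cost of replacing the maximum by a sum when both are
available.

The second feature matters for methods that search for polynomial
Lyapunov functions. Exponentially stable polynomial systems have such
functions on bounded regions \cite{Pee09}. For general asymptotically
stable polynomial systems they need not exist
\cite{BR05,AKP11,AEK18,LF26}, and neither need rational ones
\cite{AEK20}. Further global nonexistence results and exponential lower
bounds on the degree appear in \cite{ZZG26}. The question here is
whether such obstructions persist under the small gain condition, when a
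maximum of quadratic forms already proves exponential stability.

We work with quadratic $V_i$, exponential decay and a linear gain
$\eps\in(0,1)$ between the norms of neighboring subsystems. Call a
function \emph{$k$-local} if it is a sum of terms each depending on at
most $k$ subsystems. The terms may overlap and need not be related to
the $V_i$. The results are the following, for every $\eps$.
\begin{enumerate}
\item All polynomial networks on a given graph have $k$-local ISS
Lyapunov functions of polynomial growth if and only if no strongly
connected component has more than $k$ vertices
(Theorem~\ref{thm:components}).
\item For polynomial rings of odd degree $m\ge5$ and $k<n$, the best
growth that can be guaranteed on balls of radius $R$ is
\[
\exp\Big(\frac{m-1}{2k\log(1/\eps)}\,\log^2R\Big),
\]
to leading order in the exponent (Corollary~\ref{cor:exact}). For smooth
networks the necessary growth can exceed any prescribed rate
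(Theorem~\ref{thm:smooth}).
\item All polynomial networks on a given graph have global polynomial
ISS Lyapunov functions if and only if the graph has no cycle. Otherwise
rational functions do not suffice either
(Corollary~\ref{cor:acyclic}), and the worst case degree on balls of
radius $R$ is of order $\log R$ (Theorem~\ref{thm:degree}).
\end{enumerate}
The lower bounds in (iii) hold for the system without inputs. So do
those in (i) and (ii), if growth is measured by Lipschitz constants.

The idea can be seen for two subsystems. Where $\|x_2\|<\eps\|x_1\|$,
the ISS condition says nothing about the second one. We use this freedom
to let a coordinate of $x_2$ travel between any two points of an
interval so quickly that $x_1$ hardly decays meanwhile. A Lyapunov
function must then be almost independent of that coordinate, as the
maximum is. For a sum, this means that the second term at $\eps r$ is
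negligible against the first term at $r$, and vice versa, which forces
superpolynomial growth. The work lies in producing this motion with a
polynomial vector field and without help from the input. We use two
homoclinic loops, which act on the interval as two contractions whose
images cover it.

That Lyapunov functions are constant along generalized recurrent motions
is classical \cite{Aus64}. The combination of a fast recurrent field
with slow dissipation, analyzed through leading homogeneous parts, is
used in \cite{BR05,AEK18}. Our upper bounds rely on the familiar devices
of approximating a maximum by a sum of steep functions and of changing
supply functions \cite{ST95}.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:example}
describes the example. Section~\ref{sec:main} contains the main results
for strongly connected networks. General graphs are treated in
Section~\ref{sec:reducible} and rational functions in
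Section~\ref{sec:rational}. The trajectories behind the lower bounds are
constructed in Section~\ref{sec:paths} and used once more in
Section~\ref{sec:bounded} to bound degrees. We close with
Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

The state is $x=(x_1,\dots,x_n)\in\R^N$ with $x_i\in\R^{N_i}$. Each
$\R^{N_i}$, and also the input space, carries a scalar product
$\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$, not necessarily the
standard one. We put $|x|=\max_i\|x_i\|$ and $B_R=\{x:|x|\le R\}$. The
classes $\K$ and $\K_\infty$ have their usual meaning.

A graph $G$ is a directed graph on $\{1,\dots,n\}$ without self-loops,
and $I_i$ is the set of vertices with an edge to $i$. Cycles are
directed. A \emph{ring} has $n\ge2$ and $I_i=\{i-1\}$, with indices
modulo $n$. A maximum over the empty set is zero.

\subsection{Problem statement}

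We consider networks
\begin{equation}\label{eq:network}
\dot x_i=f_i(x,u),\qquad i=1,\dots,n,
\end{equation}
where $f$ is smooth, $f(0,0)=0$, and $f_i$ depends only on $x_i$, on
$x_j$ for $j\in I_i$, and on $u$.

\begin{definition}
Let $0<\eps<1$. The network belongs to $\cN(G,\eps)$ if there are
$a,c>0$ such that for all $i$
\begin{equation}\label{eq:gain}
\|x_i\|\ge\max\Big\{\eps\max_{j\in I_i}\|x_j\|,\ c\|u\|\Big\}
\quad\Longrightarrow\quad
\langle x_i,f_i(x,u)\rangle\le-a\|x_i\|^2 .
\end{equation}
It belongs to $\cP_m(G,\eps)$ if in addition $f$ is a polynomial of
degree at most $m$.
\end{definition}

In the terms of \cite{DRW10}, the subsystems have the ISS Lyapunov
functions $V_i=\|x_i\|^2$ with gains $\gamma_{ij}(r)=\eps^2r$ for
$j\in I_i$, aggregated by maximization. The small gain condition holds,
$\sigma(r)=(r,\dots,r)$ is an $\Omega$-path, and \eqref{eq:max} becomes
$V(x)=|x|^2$. We ask which other Lyapunov functions are guaranteed to
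exist.

\subsection{Stability}

As in \cite{DRW10}, a \emph{candidate} is a continuous function
$V:\R^N\to\R_+$ that is locally Lipschitz on $\R^N\setminus\{0\}$ and
lies between two $\K_\infty$ functions of $|x|$. It is an \emph{ISS
Lyapunov function} if there are $\gamma\in\K$ and a continuous positive
definite $\alpha$ such that, wherever $V$ is differentiable,
\[
V(x)\ge\gamma(\|u\|)\quad\Longrightarrow\quad
\nabla V(x)f(x,u)\le-\alpha(|x|).
\]
By the formulation with Clarke's generalized gradient in
\cite[Section~2.3]{DRW10}, such a function does not increase along a
solution as long as $V(x(t))>\gamma(\|u(t)\|)$. Our lower bounds use
only this consequence of the implication. It is inherited by
restrictions to invariant subspaces.

A \emph{weak Lyapunov function} is a candidate that does not increase
along solutions with $u=0$. Every ISS Lyapunov function is one.

\subsection{Locality and growth}

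\begin{definition}
A function $V$ is \emph{$k$-local}, $k\ge1$, if
$V(x)=\sum_{\#J\le k}V_J\big((x_j)_{j\in J}\big)$, where $J$ runs over
subsets of $\{1,\dots,n\}$ and the $V_J$ are arbitrary real functions.
\end{definition}

For a candidate $V$ and $R\ge1$, let $M_V(R)$ be its maximum on $B_R$
and $L_V(R)$ its Lipschitz constant on $\{1\le|x|\le R\}$ with respect
to $|\cdot|$. Then
\begin{equation}\label{eq:ML}
M_V(R)\le M_V(1)+R\,L_V(R).
\end{equation}
We say that $V$ has \emph{polynomial growth} if $M_V$ is bounded by a
polynomial. For an eventually positive function $S$ we write
\[
\omega(S)=\limsup_{R\to\infty}\frac{\log S(R)}{\log^2R}.
\]
Thus $\omega(M_V)>0$ excludes polynomial growth. The number
$\omega(M_V)$ does not depend on the choice of the scalar products.

\section{An example with homoclinic loops}\label{sec:example}

For $z=(p,q)\in\R^2$ and $w\in\R$ let
\[
Z(z)=p^2+q^2,\qquad H(z,w)=p^4+w^2(q^2-p^2),\qquad
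g(z,w)=\begin{pmatrix}w^4q\\ w^4p-2w^2p^3\end{pmatrix}-H(z,w)\,z .
\]
For $w\ne0$ this is a Duffing oscillator with a damping term that
vanishes on its homoclinic figure eight $\{H=0\}$. Each subsystem
consists of a scalar variable and two such oscillators. For
$(y,z^+,z^-)\in\R\times\R^2\times\R^2$ put
\[
F(y,z^+,z^-;w)=
\begin{pmatrix}
\frac14w^2\big[Z(z^+)(w-y)+Z(z^-)(-w-y)\big]\\[2pt]
g(z^+,w)\\ g(z^-,w)
\end{pmatrix}.
\]
This map is a homogeneous polynomial of degree five.

Let $G$ be strongly connected with $n\ge2$, and let $0<\eta<1$. Let
$\kappa:\R\to\R_+$ be smooth, even, nondecreasing on $\R_+$ and positive
away from $0$. The network $\Sigma(G,\eta,\kappa)$ has states
$x_i=(y_i,z_i^+,z_i^-)$, inputs $u_i\in\R^5$, and dynamics
\begin{equation}\label{eq:example}
\dot x_i=-x_i+\kappa(w_i)F(x_i;w_i)+u_i,\qquad
w_i=\frac{\eta}{\#I_i}\sum_{j\in I_i}y_j .
\end{equation}
We abbreviate $\nu(w)=w^4\kappa(w)$. For odd $m\ge5$ and
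$\kappa(w)=w^{m-5}$ the network is polynomial of degree $m$. It is then
denoted by $\Sigma_m(G,\eta)$, and $\nu(w)=w^{m-1}$.

Given $\eps\in(\eta,1)$, choose $0<b\le1/4$ with
$(1+32b)\eta^2\le\eps^2$. From now on the example carries the norms
\[
\|x_i\|^2=y_i^2+b\big(Z(z_i^+)+Z(z_i^-)\big),\qquad
\|u\|^2=\sum_i\|u_i\|^2 ,
\]
where $u_i$ is measured in the same norm as $x_i$.

\begin{lemma}\label{lem:gain}
The network $\Sigma(G,\eta,\kappa)$ belongs to $\cN(G,\eps)$, with
$a=1/2$ and $c=2$.
\end{lemma}

\begin{proof}
Write $Z=Z(z)$. From $2|pq|\le Z$ and $3w^2p^2-p^4\le\frac94w^4$ we get
\[
z^Tg(z,w)\le Z\,(w^4+w^2p^2-H)
=Z\,(w^4+3w^2p^2-p^4-w^2Z)\le w^2Z\,(4w^2-Z).
\]
Let $A=Z(z_i^+)+Z(z_i^-)$ and $w=w_i$. We have
$Z(z_i^+)^2+Z(z_i^-)^2\ge A^2/2$ and $y_i(\pm w-y_i)\le(w^2-y_i^2)/2$.
Therefore
\[
\langle x_i,F(x_i;w)\rangle
\le\frac{w^2A}{8}\big(w^2-y_i^2+32bw^2-4bA\big)
\le\frac{w^2A}{8}\big((1+32b)w^2-\|x_i\|^2\big).
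\]
Since $|w|\le\eta\max_{j\in I_i}\|x_j\|$, this is nonpositive under the
premise of \eqref{eq:gain}. Finally
$\langle x_i,-x_i+u_i\rangle\le-\|x_i\|^2/2$ if $\|x_i\|\ge2\|u\|$.
\end{proof}

A state in which all $z_i^\pm$ vanish is called a \emph{rest state}. We
identify it with $Y=(y_1,\dots,y_n)\in\R^n$ and write $e_1,\dots,e_n$
for the unit vectors. For $u=0$ the solution starting at $Y$ is
$e^{-t}Y$. Hence every weak Lyapunov function satisfies
\begin{equation}\label{eq:radial}
s\mapsto V(sY)\quad\text{is nondecreasing on }\R_+ .
\end{equation}

\section{Lyapunov functions}\label{sec:main}

The lower bounds come from one property of the example. Far from the
origin, a Lyapunov function cannot distinguish rest states that differ
only in a coordinate dominated by its neighbors.

\begin{definition}
Two rest states $Y,Y'$ form a \emph{move} if they differ at most in one
coordinate $i$ and $|y_i|,|y_i'|\le|w_i(Y)|$. The number $|w_i(Y)|$ is
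the \emph{width} of the move.
\end{definition}

Since $w_i$ does not depend on $y_i$, a move can be reversed.
Multiplying both states by $s>0$ gives a move of $s$ times the width.

\begin{proposition}\label{prop:flat}
Consider $\Sigma(G,\eta,\kappa)$ and a move $Y,Y'$ of width $w\ge2$. Let
$0<\nu_0\le\nu(w/2)$ and $T\ge1$, and assume that
$\delta:=10T^2/\nu_0\le\log2$.
\begin{enumerate}
\item Let $V$ be an ISS Lyapunov function with gain $\gamma$. If
$V>\gamma(1)$ on $\{|x|\ge w/2\}$ and $e^T\ge8w\nu_0$, then
\[
V(e^{-\delta}Y')\le V(Y).
\]
\item Every weak Lyapunov function $V$ satisfies
\[
V(e^{-\delta}Y')\le V(Y)+22\,w\,L_V(|Y|)\,Te^{-T}.
\]
\end{enumerate}
\end{proposition}

The proof is deferred to Section~\ref{sec:paths}. We first combine the
proposition with locality to compare the values of $V$ on two scales.
For $1\le k<n$ put
\begin{equation}\label{eq:rho}
\eta_0=\eta/n,\qquad c_0=\eta_0^{\,n^2},\qquad
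\varrho=\begin{cases}\eta^k&\text{if $G$ is a ring},\\
\eta_0^{\,nk}&\text{otherwise}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:step}
Let $k<n$, let $V$ be a $k$-local weak Lyapunov function for
$\Sigma(G,\eta,\kappa)$, and let $h(r)=\max_iV(re_i)$. For
$0<\beta\le1$, $r\ge2/c_0$ and $T\ge1$ put
\[
R=e^\beta r,\qquad\nu_0=\nu(c_0r/2),\qquad\delta=10T^2/\nu_0,\qquad
E=R\,L_V(R)\,Te^{-T}.
\]
If $4n\delta\le\beta$, then
\begin{equation}\label{eq:step}
h(\varrho r)\le C\big(\delta\,h(R)+E\big),
\end{equation}
where $C$ depends only on $n$ and $\beta$. If $V$ is an ISS Lyapunov
function, $r$ is sufficiently large and $e^T\ge8R\nu_0$, then $E$ may be
replaced by $0$.
\end{lemma}

\begin{proof}
Fix a vertex $i$. We choose distinct vertices $j_0,\dots,j_k$ with
$j_k=i$ and amplitudes $1=a_0>\dots>a_k=\varrho$. On a ring take
$j_l=i-k+l$ and $a_l=\eta^l$. Otherwise take any such vertices and
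$a_l=\eta_0^{nl}$. For $S\subset\{0,\dots,k\}$ let
$Y_S=\sum_{l\in S}a_le_{j_l}$, and write $Y_l$ for $Y_{\{l\}}$.

Let $S\ne\emptyset$ and $l=\min S$. We claim that $Y_S$ and $Y_l$ are
joined by at most $2n$ moves in $[0,1]^n$, each of width at least $c_0$.
It suffices to lead both to a common state by at most $n$ such moves. On
a ring, set the coordinates $j_{l+1},\dots,j_k$ in this order to
$a_{l+1},\dots,a_k$. In the other case, go through the vertices
$j\ne j_l$ in order of increasing distance $d_j$ from $j_l$ and set
$y_j=\eta_0^{d_j}a_l$. When $j$ is treated, all coordinates are
nonnegative and one coordinate in $I_j$ equals $\eta_0^{d_j-1}a_l$.
Hence $w_j\ge\eta_0^{d_j}a_l\ge c_0$, while the old value of $y_j$ is at
most $\eta_0^na_l$. This proves the claim.

Put $\Delta=2n\delta$ and let $s$ satisfy
$[e^{-\Delta}s,e^\Delta s]\subset[r,R]$. Apply
Proposition~\ref{prop:flat} along the chain of moves in either
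direction, reducing the scale by the factor $e^{-\delta}$ at each move.
All widths lie in $[c_0r,R]$. Together with \eqref{eq:radial} this gives
\[
V(e^{-\Delta}sY_l)-44nE\le V(sY_S)\le V(e^{\Delta}sY_l)+44nE .
\]
Under the last hypothesis of the lemma, part (i) of the proposition
applies and $E$ can be omitted. Let $\Psi(s)=\sum_{l=0}^kV(sY_l)$. Each
term is nondecreasing in $s$, so
\begin{equation}\label{eq:near}
|V(sY_S)-V(sY_{\min S})|\le\Psi(e^\Delta s)-\Psi(e^{-\Delta}s)+44nE .
\end{equation}

Each summand of a $k$-local function ignores one of the vertices
$j_0,\dots,j_k$. Since $V(0)=0$, it follows that
\[
\sum_{S\ne\emptyset}(-1)^{\#S}V(sY_S)=0 .
\]
On the other hand, the signs of the sets with a given minimum $l<k$
cancel, so that
\[
\sum_{S\ne\emptyset}(-1)^{\#S}V(sY_{\min S})=-V(sY_k).
\]
Subtracting and using \eqref{eq:near}, we obtain
\[
V(\varrho re_i)\le V(sY_k)\le
2^n\big(\Psi(e^\Delta s)-\Psi(e^{-\Delta}s)+44nE\big).
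\]
As $2\Delta\le\beta$, the interval $[\log r,\log R]$ contains at least
$\beta/(4\Delta)$ nonoverlapping intervals of length $2\Delta$. The
total increase of $\Psi$ on $[r,R]$ is at most $nh(R)$. So $s$ can be
chosen with
$\Psi(e^\Delta s)-\Psi(e^{-\Delta}s)\le4\Delta nh(R)/\beta$. Taking the
maximum over $i$ yields \eqref{eq:step}.
\end{proof}

\begin{theorem}[Lower bound on the growth]\label{thm:lower}
Let $G$ be strongly connected, $1\le k<n$, and $m\ge5$ odd. With
$\varrho$ as in \eqref{eq:rho}, every $k$-local ISS Lyapunov function
$V$ for $\Sigma_m(G,\eta)$ satisfies
\[
\omega(M_V)\ge\frac{m-1}{2\log(1/\varrho)} .
\]
For $k$-local weak Lyapunov functions the same bound holds for
$\omega(L_V)$.
\end{theorem}

\begin{proof}
Fix $0<\beta\le1$ and $0<\tau<m-1$, and use Lemma~\ref{lem:step} with
$T=\log^3r$. Then $\delta=O(r^{1-m}\log^6r)$, and $e^T\ge8R\nu_0$ for
large $r$. In the ISS case $E$ can be dropped. In the weak case we may
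assume $\omega(L_V)<\infty$, and then $E\to0$.

Since $h(\varrho r)\ge h(1)>0$ for large $r$, the term $CE$ can be
absorbed into the left side of \eqref{eq:step}. Thus
$h(e^\beta r)\ge r^\tau h(\varrho r)$ for large $r$. With
$K=e^\beta/\varrho$ there is therefore $s_0\ge1$ such that
$h(Ks)\ge s^\tau h(s)$ for all $s\ge s_0$. By induction,
\[
\log h(K^js_0)\ge\log h(s_0)+\tau\,\frac{j(j-1)}2\log K .
\]
Hence $\omega(M_V)\ge\omega(h)\ge\tau/(2\log K)$. Let $\beta\to0$ and
$\tau\to m-1$. The assertion on $L_V$ follows from \eqref{eq:ML}.
\end{proof}

On rings the constant in this theorem is the right one. The matching
construction takes discounted maxima over windows of length $k$ and adds
them after a steep rescaling.

\begin{theorem}[Upper bound on the growth]\label{thm:upper}
Let $G$ be a ring and $1\le k<n$, or let $G$ be arbitrary and $k=1$.
Every network in $\cP_m(G,\eps)$ has a $k$-local ISS Lyapunov function
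$V$ with
\[
\omega(M_V),\ \omega(L_V)\ \le\ \frac{m-1}{2k\log(1/\eps)} .
\]
\end{theorem}

\begin{proof}
Let $\lambda$ be continuously differentiable with $\lambda(0)=0$ and
$\lambda'\in\K_\infty$. Define
\[
W_i(x)=\max_{0\le l<k}\eps^l\|x_{i-l}\|,\qquad
V(x)=\sum_{i=1}^n\lambda(W_i(x)).
\]
Write $r=|x|=\max_iW_i(x)$. Then $\lambda(r)\le V(x)\le n\lambda(r)$,
and $V$ is a $k$-local candidate. The $W_i$ are seminorms, so they have
one-sided directional derivatives. We denote such derivatives in the
direction $f(x,u)$ by a dot. Where $V$ is differentiable,
$\dot V=\nabla V(x)f(x,u)$.

Let $r>0$ and $c\|u\|\le\eps^kr$. Suppose first that $W_i\ge\eps^kr$,
let $l$ attain the maximum defining $W_i$, and put $j=i-l$. If $l<k-1$,
then $\|x_j\|\ge\eps\|x_{j-1}\|$ by maximality. If $l=k-1$, then
$\|x_j\|\ge\eps r$. In both cases also $\|x_j\|\ge W_i\ge c\|u\|$. Thus
\eqref{eq:gain} applies to every such $j$, and $\dot W_i\le-aW_i$. For
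the remaining $i$ we use
$\dot W_i\le|f(x,u)|\le Cr\max\{1,r\}^{m-1}$, where $C$ depends only on
the network. As $W_i=r$ for some $i$, we conclude that
\begin{equation}\label{eq:decay}
\dot V\le-a\,r\lambda'(r)+nC\,r\max\{1,r\}^{m-1}\lambda'(\eps^kr).
\end{equation}

Put $\ell=k\log(1/\eps)$, $A=(m-1)/(2\ell)$ and
$\log_+=\max\{\log,0\}$. Choose
\[
\lambda'(r)=r^d\exp\big(A\log_+^2r\big),\qquad d\ge1 .
\]
For all $r>0$ we have
$\log_+^2r-\log_+^2(\eps^kr)\ge2\ell\log_+r-\ell^2$, and hence
\[
\lambda'(r)\ge e^{d\ell-A\ell^2}\max\{1,r\}^{m-1}\lambda'(\eps^kr).
\]
For large $d$, \eqref{eq:decay} gives $\dot V\le-\frac a2r\lambda'(r)$.
The condition $c\|u\|\le\eps^kr$ follows from
$V(x)\ge n\lambda(c\eps^{-k}\|u\|)$. So $V$ is an ISS Lyapunov function.
Finally $L_V(R)\le n\lambda'(R)$ and $M_V(R)\le nR\lambda'(R)$.
\end{proof}

\begin{corollary}[Exact growth on rings]\label{cor:exact}
Let $G$ be a ring, $1\le k<n$, and $m\ge5$ odd. Then
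\[
\sup_{\cP_m(G,\eps)}\ \inf_V\ \omega(M_V)=\frac{m-1}{2k\log(1/\eps)},
\]
where the infimum is over the $k$-local ISS Lyapunov functions of the
network. For the single network $\Sigma_m(G,\eta)$ the infimum equals
$(m-1)/(2k\log(1/\eta))$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:gain}, $\Sigma_m(G,\eta)\in\cP_m(G,\eps)$ whenever
$\eta<\eps$. Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}, and
let $\eta\uparrow\eps$ for the first assertion and $\eps\downarrow\eta$
for the second.
\end{proof}

The function \eqref{eq:max} is determined by the $V_i$ and the gains.
For sums, these data do not even determine an upper bound on the growth.

\begin{theorem}[Smooth networks]\label{thm:smooth}
Let $G$ be strongly connected with $n\ge2$, let $0<\eps<1$, and let
$\psi:\R_+\to[1,\infty)$ be nondecreasing. There is a network in
$\cN(G,\eps)$ that has no $(n-1)$-local ISS Lyapunov function with
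$M_V=O(\psi)$ and no $(n-1)$-local weak Lyapunov function with
$L_V=O(\psi)$.
\end{theorem}

\begin{proof}
Take $\eta<\eps$ and use Lemma~\ref{lem:step} with $k=n-1$ and
$\beta=1$. Choose $\kappa$ so large that
$\nu_0=\nu(c_0r/2)\ge(R\psi(R))^4$ for all large $r$, where $R=er$. Let
$T=\nu_0^{1/4}\ge R\psi(R)$. Then $\delta=10/T^2$, and
$e^T\ge8T^5\ge8R\nu_0$ for large $r$.

A function of either kind would have $h(R)=O(T)$. For the first kind $E$
can be dropped, and for the second $E=O(T^2e^{-T})$. So \eqref{eq:step}
would give $h(\varrho r)\to0$. This is impossible because $h$ is
positive and nondecreasing on $(0,\infty)$.
\end{proof}

\begin{remark}
These bounds concern functions that are themselves sums. An outer
rescaling such as $\lambda^{-1}\circ V$ restores moderate growth at the
expense of locality. They also concern $R\to\infty$, so they do not
conflict with approximation results on fixed compact sets such as those
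of \cite{Gru21}.
\end{remark}

\section{The reducible case}\label{sec:reducible}

In \cite[Section~6]{DRW10} a general network is treated through its
strongly connected components. Between different components, maxima can
be replaced by sums at only polynomial cost, by a change of supply
functions as in \cite{ST95}. Theorem~\ref{thm:lower} shows that no finer
splitting is possible in general.

\begin{theorem}\label{thm:components}
Let $G$ be a graph, $0<\eps<1$, $m\ge5$ and $k\ge1$. Every network in
$\cP_m(G,\eps)$ has a $k$-local ISS Lyapunov function of polynomial
growth if and only if every strongly connected component of $G$ has at
most $k$ vertices.
\end{theorem}

\begin{proof}
Suppose that a component $G'$ has more than $k$ vertices. Place
$\Sigma_5(G',\eta)$ with $\eta<\eps$ on it, and let $\dot x_j=-x_j$ at
all other vertices. This network belongs to $\cP_m(G,\eps)$. The
subspace on which the other states vanish is invariant for all inputs,
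and restriction to it preserves locality and polynomial growth. By
Theorem~\ref{thm:lower}, no function of the required kind exists.

Conversely, order the components $C_1,\dots,C_D$ so that
$I_i\subset C_l\cup\dots\cup C_D$ for $i\in C_l$. Let
\[
W_l=\max_{i\in C_l}\|x_i\|\quad(l\le D),\qquad W_{D+1}=c\|u\|,\qquad
\lambda_l(r)=r^2+r^{2lm},
\]
and put $U_l=\lambda_l(W_l)$. Fix $l\le D$ and let $s=\max_{j>l}W_j$. If
$W_l\ge s$, then \eqref{eq:gain} applies to every $i\in C_l$ with
$\|x_i\|=W_l$, and so $\dot U_l\le-2aU_l$. If $W_l<s$, then
$\|f_i(x,u)\|$ is at most a constant times $s+s^m$ for $i\in C_l$. In
this case $\dot U_l+2aU_l$ is bounded by a polynomial in $s$ whose
exponents lie between $2$ and $2(l+1)m$. Each such power of $s$ is at
most $U_j$, where $j>l$ is an index with $W_j=s$. Hence there is a
constant $C$ such that in both cases
\[
\dot U_l\le-2aU_l+C\sum_{j=l+1}^{D+1}U_j .
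\]
For large $K$, the function
\begin{equation}\label{eq:blocks}
V=\sum_{l=1}^DK^l\big(W_l^2+W_l^{2lm}\big)
\end{equation}
therefore satisfies $\dot V\le-aV+C'\lambda_{D+1}(c\|u\|)$ with a
constant $C'$. It is an ISS Lyapunov function of polynomial growth, and
each of its terms depends on a single component.
\end{proof}

\section{Application to rational Lyapunov functions}\label{sec:rational}

We now drop locality and ask for a Lyapunov function given by a single
rational expression. Here \emph{rational} means $V=P/Q$ on
$\R^N\setminus\{0\}$, with polynomials $P,Q$ such that $Q$ has no zero
there.

\begin{theorem}\label{thm:rational}
Let $G$ be strongly connected with $n\ge2$, and let $m\ge5$ be odd. Then
$\Sigma_m(G,\eta)$ has no rational weak Lyapunov function.
\end{theorem}

\begin{proof}
Suppose that $V=P/Q$ is one. The function $L_V$ is semialgebraic and
hence polynomially bounded \cite[Section~2.6]{BCR98}. The restrictions
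of $P$ and $Q$ to the rest states are nonzero polynomials in $Y$. Let
$\bar P,\bar Q$ be their homogeneous parts of highest degree, and put
$\bar V=\bar P/\bar Q$ and $d=\deg\bar P-\deg\bar Q$. If
$\bar Q(Y)\ne0$, then $s^{-d}V(sY)\to\bar V(Y)$ as $s\to\infty$. Since
$V(sY)\to\infty$ for $Y\ne0$, we have $d>0$.

Let $Y,Y'$ be a move of width $w>0$ with $\bar Q(Y)\bar Q(Y')\ne0$.
Apply Proposition~\ref{prop:flat}(ii) to $sY,sY'$ with
$\nu_0=\nu(sw/2)$ and $T=\log^3s$. As $s\to\infty$, both $\delta$ and
the error term tend to zero. Dividing by $s^d$ gives
$\bar V(Y')\le\bar V(Y)$, and reversing the move gives equality.

Thus $\partial\bar V/\partial y_i$ vanishes on the nonempty open set
where $|y_i|<|w_i(Y)|$ and $\bar Q(Y)\ne0$. Being rational, it vanishes
identically. This holds for all $i$, so $\bar V$ is constant. But
$\bar V$ is nonzero and homogeneous of degree $d>0$, a contradiction.
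\end{proof}

\begin{corollary}\label{cor:acyclic}
Let $0<\eps<1$ and $m\ge5$. If $G$ has no cycle, then every network in
$\cP_m(G,\eps)$ has a $1$-local polynomial ISS Lyapunov function. If $G$
has a cycle, then some network in $\cP_5(G,\eps)$ has no rational weak
Lyapunov function.
\end{corollary}

\begin{proof}
Without cycles all components are single vertices, and \eqref{eq:blocks}
is a polynomial. Otherwise some component has at least two vertices.
Embed the example as in the proof of Theorem~\ref{thm:components} and
apply Theorem~\ref{thm:rational}.
\end{proof}

\section{Path construction}\label{sec:paths}

It remains to construct the paths that realize a move. Throughout this
section we fix a rest state $Y$ of $\Sigma(G,\eta,\kappa)$ and a vertex
$i$ with $w:=w_i(Y)\ne0$. Here $w$ may have either sign.

\subsection{Excursions}

For $\phi\in\R$ let $\zeta(\phi)=(\cos\phi,-\sin\phi\cos\phi)$. Direct
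computation gives
\begin{equation}\label{eq:loop}
H(\zeta,1)=0,\qquad g(\zeta,1)=\cos\phi\;\zeta'(\phi),\qquad
Z(\zeta)=\cos^2\phi\,(1+\sin^2\phi)\le1 .
\end{equation}
Let $X^+(\phi,\xi)$ and $X^-(\phi,\xi)$ be the states obtained from $Y$
by replacing the $i$th block with
\[
w\,(\xi,\zeta(\phi),0)\qquad\text{and}\qquad w\,(\xi,0,\zeta(\phi)),
\]
respectively. At $\phi=-\pi/2$ and at $\phi=\pi/2$ both reduce to the
same rest state, which we call $X(\xi)$. We work on the rectangle
$\mathcal R=[-\pi/2,\pi/2]\times[-1,1]$. There, by the choice of $b$,
\begin{equation}\label{eq:Xbounds}
|w|\le|X^\pm(\phi,\xi)|\le|Y|,\qquad
|X^\pm(\phi,\xi)-X^\pm(\tilde\phi,\tilde\xi)|
\le|w|\big(|\phi-\tilde\phi|+|\xi-\tilde\xi|\big).
\end{equation}
Define
\[
\vartheta(\phi)=\exp\Big(-\tfrac14\big(\sin\phi+\tfrac13\sin^3\phi
+\tfrac43\big)\Big),\qquad
\Phi^\pm(\phi,\xi_0)=\pm1+\vartheta(\phi)(\xi_0\mp1).
\]
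On $[-\pi/2,\pi/2]$ the function $\vartheta$ decreases from $1$ to
$e^{-2/3}>1/2$. Hence, for each such $\phi$,
\begin{equation}\label{eq:cover}
[0,1]\subset\Phi^+(\phi,[-1,1])\subset[-1,1],\qquad
[-1,0]\subset\Phi^-(\phi,[-1,1])\subset[-1,1].
\end{equation}
Moreover, on $\mathcal R$,
\begin{equation}\label{eq:Phi}
\partial_\phi\Phi^\pm=\tfrac14\cos\phi\,(1+\sin^2\phi)(\pm1-\Phi^\pm),
\qquad|\partial_\phi\Phi^\pm|\le1 .
\end{equation}
An \emph{excursion from $\xi_0\in[-1,1]$} is one of the two curves
\[
\Xi(\phi)=X^\pm\big(\phi,\Phi^\pm(\phi,\xi_0)\big),\qquad
-\pi/2\le\phi\le\pi/2 .
\]
It leads from $X(\xi_0)$ to $X(\Phi^\pm(\pi/2,\xi_0))$.

\begin{lemma}\label{lem:solution}
Let $\Xi$ be an excursion and $v\ge0$. If $\phi(t)\in[-\pi/2,\pi/2]$
solves
\begin{equation}\label{eq:phase}
\dot\phi=\nu(e^{-t}w)\cos\phi+v
\end{equation}
on an interval in $\R_+$, then $x(t)=e^{-t}\,\Xi(\phi(t))$ solves
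\eqref{eq:example} for an input with $\|u(t)\|\le2|w|v$.
\end{lemma}

\begin{proof}
For $j\ne i$ the oscillators of subsystem $j$ vanish. Thus
$F(x_j;w_j)=0$ whatever the value of $w_j$, and we take $u_j=0$. Next,
$w_i(x(t))=e^{-t}w$. Write the $i$th block of $\Xi(\phi)$ as
$w\chi(\phi)$. By \eqref{eq:loop} and \eqref{eq:Phi} we have
$F(\chi;1)=\cos\phi\,\chi'(\phi)$. Homogeneity of $F$ gives
\[
\kappa(w_i)F(x_i;w_i)=e^{-t}w\,\nu(e^{-t}w)\cos\phi\;\chi'(\phi).
\]
So the $i$th equation holds with $u_i=e^{-t}wv\chi'(\phi)$, and
$\|\chi'\|\le2$.
\end{proof}

\begin{lemma}\label{lem:reach}
Let $\xi_0,\xi\in[-1,1]$ and $T\ge1$. There is a sequence of
$N_T:=\lceil3T/2\rceil\le5T/2$ consecutive excursions from $X(\xi_0)$ to
a state $X(\tilde\xi)$ with $|\tilde\xi-\xi|\le2e^{-T}$.
\end{lemma}

\begin{proof}
By \eqref{eq:cover}, the images of the two maps $\Phi^\pm(\pi/2,\cdot)$
cover $[-1,1]$. So $\xi$ lies in the image of $[-1,1]$ under some
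composition of $N_T$ of these maps. This image has length
$2e^{-2N_T/3}\le2e^{-T}$ and also contains the image $\tilde\xi$ of
$\xi_0$.
\end{proof}

\subsection{Paths without input}

For $v=0$ a complete excursion takes infinite time, but most of it is
traversed quickly. Let $\phi_T=\pi/2-2\arctan e^{-T}$. Then
\begin{equation}\label{eq:time}
\int_{-\phi_T}^{\phi_T}\frac{d\phi}{\cos\phi}=2T,\qquad
\frac\pi2-\phi_T\le2e^{-T}.
\end{equation}
Also $\nu(e^{-t}w)\ge\nu(w/2)$ for $0\le t\le\log2$.

\begin{lemma}\label{lem:unforced}
Let $V$ be nonincreasing along all solutions with $u=0$ that stay in
$B_{|Y|}$. Suppose that for all $t\in[0,\log2]$ the functions
$V(e^{-t}X^\pm(\cdot,\cdot))$ have Lipschitz constant at most $\Lambda$
on $\mathcal R$ with respect to the $1$-norm. Let $0<\nu_0\le\nu(w/2)$,
$T\ge1$ and $\delta=10T^2/\nu_0\le\log2$.
\begin{enumerate}
\item If $0\le t_0\le t_1\le\delta$ and $t_1-t_0\ge2T/\nu_0$, then every
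point of an excursion $\Xi$ from $\xi_0$ satisfies
\[
V(e^{-t_1}\Xi(\phi))\le V(e^{-t_0}X(\xi_0))+8\Lambda e^{-T}.
\]
\item For all $\xi_0,\xi\in[-1,1]$,
\[
V(e^{-\delta}X(\xi))\le V(X(\xi_0))+22\Lambda Te^{-T}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\tilde\phi$ be the point of $[-\phi_T,\phi_T]$ nearest to
$\phi$. By \eqref{eq:time} there is $t\in[t_0,t_1]$ such that the
solution of \eqref{eq:phase} with $v=0$ that starts at $-\phi_T$ at time
$t$ reaches $\tilde\phi$ at time $t_1$. By \eqref{eq:Phi}, changing the
parameter of the excursion by at most $2e^{-T}$ changes the value of $V$
by at most $4\Lambda e^{-T}$. Lemma~\ref{lem:solution} now gives
\begin{align*}
V(e^{-t_1}\Xi(\phi))
&\le V(e^{-t_1}\Xi(\tilde\phi))+4\Lambda e^{-T}
\le V(e^{-t}\Xi(-\phi_T))+4\Lambda e^{-T}\\
&\le V(e^{-t}X(\xi_0))+8\Lambda e^{-T}
\le V(e^{-t_0}X(\xi_0))+8\Lambda e^{-T}.
\end{align*}

(ii) Divide $[0,\delta]$ into $N_T$ equal intervals. Each has length at
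least $4T/\nu_0$. Apply (i) with $\phi=\pi/2$ to the successive
excursions of Lemma~\ref{lem:reach}, and finally replace $\tilde\xi$ by
$\xi$. The total error is at most
$(8N_T+2)\Lambda e^{-T}\le22\Lambda Te^{-T}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flat}}

In the present notation the move has width $|w|\ge2$, and $Y=X(\xi_0)$,
$Y'=X(\xi)$ with $\xi_0,\xi\in[-1,1]$.

For (i), we steer $Y$ exactly to $e^{-\delta}Y'$ with $\|u\|\le1$.
Follow the excursions of Lemma~\ref{lem:reach}, using
Lemma~\ref{lem:solution} with $v=1/(2|w|)$. As long as $t\le\log2$ we
have $\dot\phi\ge\max\{\nu_0\cos\phi,v\}$. By \eqref{eq:time} and
$e^T\ge8|w|\nu_0$, each complete excursion then takes time at most
\[
\frac{2T}{\nu_0}+8|w|e^{-T}\le\frac{3T}{\nu_0}.
\]
After the last one, apply an input of size $1$ to $y_i$ alone. The
oscillators remain at zero and $y_i/w_i$ changes with speed at least
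$1/|w|$. So $\tilde\xi$ is corrected to $\xi$ in time at most
$2|w|e^{-T}\le1/\nu_0$. The total time is at most
$(3TN_T+1)/\nu_0<\delta\le\log2$. For the remaining time let $u=0$.

This solution ends at $e^{-\delta}Y'$ at time $\delta$. By
\eqref{eq:Xbounds} it stays in $\{|x|\ge|w|/2\}$, where $V>\gamma(1)$.
Hence $V$ does not increase along it.

For (ii), \eqref{eq:Xbounds} shows that the states
$e^{-t}X^\pm(\phi,\xi)$ with $0\le t\le\log2$ lie in
$\{1\le|x|\le|Y|\}$. It also shows that Lemma~\ref{lem:unforced}(ii)
applies with $\Lambda=|w|L_V(|Y|)$. \qed

\section{The case of bounded regions}\label{sec:bounded}

On a ball, polynomial Lyapunov functions exist, and
Theorem~\ref{thm:rational} turns into a question about their degree. For
a given network, let $d(R)$ be the least degree of a polynomial $V$ with
$V(0)=0$, $V>0$ on $B_R\setminus\{0\}$, and $\nabla V(x)f(x,0)\le0$ on
$B_R$. No bound on the coefficients is imposed.

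We use three classical inequalities \cite[Section~5.1]{BE95}. Let $P$ be
a real polynomial of degree at most $d$ with $|P|\le M$ on an interval
of length $\ell$. Markov's inequality states that $|P'|\le2d^2M/\ell$ on
that interval. Chebyshev's inequality gives $|P|\le(2K)^dM$ on the
concentric interval of length $K\ell$, for $K\ge1$. Bernstein's
inequality states that a trigonometric polynomial of degree at most $d$
that is bounded by $M$ on $\R$ has derivative bounded by $dM$.

\begin{theorem}\label{thm:degree}
Every network in $\cP_m(G,\eps)$ satisfies
\[
\limsup_{R\to\infty}\frac{d(R)}{\log R}\le\frac{m-1}{\log(1/\eps)} .
\]
If $G$ has a cycle and $m\ge5$ is odd, then some network in
$\cP_m(G,\eps)$ satisfies
\[
\liminf_{R\to\infty}\frac{d(R)}{\log R}\ge\frac{m-1}{\log(1000/\eps)} .
\]
\end{theorem}

\begin{proof}
For the upper bound use \eqref{eq:decay} with $k=1$ and
$\lambda(r)=r^d$, $d$ even. The polynomial $\sum_i\|x_i\|^d$ decreases
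strictly on $B_R\setminus\{0\}$, $R\ge1$, as soon as
$nCR^{m-1}\eps^{d-1}\le a/2$.

For the lower bound, place the example on a cycle of $G$, let
$\dot x_j=-x_j$ elsewhere, and restrict to the cycle. It thus suffices
to treat $\Sigma_m(G,\eta)$ on a ring, with $\eta=9\eps/10$. Let $V$ be
an admissible polynomial of degree at most $d$ on $B_R$. The unforced
flow commutes with changing the sign of all oscillator variables. After
averaging, we may therefore assume that $V$ is invariant under this
change.

Let $h=\max_jV(Re_j)$ be attained at $j=i$. For $Y=se_{i-1}$, so that
$w=\eta s$, define
\[
U^\pm(s,\phi,\xi)=V(X^\pm(\phi,\xi)),\qquad
U(s,\xi)=V(X(\xi))=V(se_{i-1}+\eta s\xi e_i).
\]
The functions $U^\pm$ are polynomials of degree at most $d$ in each of
$s$ and $\xi$, and trigonometric polynomials of degree at most $2d$ in
$\phi$. They are nonnegative on $[0,R]\times\mathcal R$. Let $M>0$ be
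the larger of their maxima there. Since $\zeta(\pi-\phi)=-\zeta(\phi)$,
the bound $|U^\pm|\le M$ extends to all real $\phi$. The inequalities of
Markov and Bernstein give, on $[0,R]\times\mathcal R$,
\begin{equation}\label{eq:markov}
|\partial_\xi U^\pm|,\ |\partial_\phi U^\pm|,\ R\,|\partial_sU^\pm|
\ \le\ \Lambda:=2d^2M .
\end{equation}

Take $T=m\log R$, $\nu_0=(\eta R/4)^{m-1}$ and $\delta=10T^2/\nu_0$. For
large $R$ we have $Te^{-T}\le\delta\le\log2$, and
Lemma~\ref{lem:unforced} applies for every $s\in[R/2,R]$. By
\eqref{eq:markov}, replacing $e^{-\delta}s$ by $s$ changes $U^\pm$ by at
most $\Lambda\delta$. Part (ii) of the lemma, used in both directions,
therefore yields
\begin{equation}\label{eq:polyflat}
|U(s,\xi)-U(s,0)|\le23\Lambda\delta,\qquad R/2\le s\le R,\quad|\xi|\le1 .
\end{equation}
Since $U(s,0)\le h$, part (i) gives for the same $s$ and all
$(\phi,\xi_0)\in\mathcal R$
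\[
U^\pm\big(s,\phi,\Phi^\pm(\phi,\xi_0)\big)
\le U(s,\xi_0)+9\Lambda\delta\le h+32\Lambda\delta .
\]
By \eqref{eq:cover} this bounds $U^+$ for $\xi\in[0,1]$ and $U^-$ for
$\xi\in[-1,0]$. Chebyshev's inequality with $K=3$, in $\xi$ and in $s$,
shows that
\begin{equation}\label{eq:Mbound}
M\le36^d(h+32\Lambda\delta).
\end{equation}

Next consider the polynomial $D(s,y)=V(se_{i-1}+ye_i)-V(se_{i-1})$. By
\eqref{eq:polyflat} we have $|D|\le23\Lambda\delta$ for $R/2\le s\le R$
and $|y|\le\eta R/2$. Chebyshev's inequality with $K=3$ in $s$ and
$K=2/\eta$ in $y$ gives
\[
h=D(0,R)\le(24/\eta)^d\cdot23\Lambda\delta .
\]
Insert this into \eqref{eq:Mbound} and divide by $M$. With an absolute
constant $C_1$ we obtain
\[
1\le110\,d^2\delta\,(864/\eta)^d=110\,d^2\delta\,(960/\eps)^d
\le C_1\delta\,(1000/\eps)^d .
\]
As $\delta=O(R^{1-m}\log^2R)$, the assertion follows by taking
logarithms.
\end{proof}

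\section{Conclusions}\label{sec:conclusions}

We have shown that two features of the Lyapunov function of
\cite{DRW10} are forced by the networks it has to cover, already for
quadratic subsystem Lyapunov functions and arbitrarily small linear
gains. An ISS Lyapunov function of polynomial growth must in general
couple all subsystems of a strongly connected component, and in the
presence of a cycle no global Lyapunov function need be rational. For
polynomial rings of odd degree at least five, the growth required by
$k$-local functions has been determined including the leading constant
of its logarithm. On large balls the worst case degree of polynomial
Lyapunov functions is logarithmic in the radius, with upper and lower
constants whose ratio tends to one as the gain tends to zero. We have
not determined the exact constant for the degree, nor whether the lower
bounds persist for vector fields of degree less than five.

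\begin{thebibliography}{99}

\bibitem{AEK18} A.~A. Ahmadi and B.~El Khadir, \emph{A globally
asymptotically stable polynomial vector field with rational coefficients
and no local polynomial Lyapunov function}, Systems Control Lett., 121
(2018), pp.~50--53.

\bibitem{AEK20} A.~A. Ahmadi and B.~El Khadir, \emph{On algebraic proofs
of stability for homogeneous vector fields}, IEEE Trans. Automat.
Control, 65 (2020), pp.~325--332.

\bibitem{AKP11} A.~A. Ahmadi, M.~Krstic, and P.~A. Parrilo, \emph{A
globally asymptotically stable polynomial vector field with no
polynomial Lyapunov function}, in Proc. 50th IEEE Conf. Decision and
Control, 2011, pp.~7579--7580.

\bibitem{Aus64} J.~Auslander, \emph{Generalized recurrence in dynamical
systems}, Contributions to Differential Equations, 3 (1964), pp.~65--74.

\bibitem{BR05} A.~Bacciotti and L.~Rosier, \emph{Liapunov Functions and
Stability in Control Theory}, 2nd ed., Springer, Berlin, 2005.

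\bibitem{BCR98} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real
Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{BE95} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and
Polynomial Inequalities}, Springer, New York, 1995.

\bibitem{DIW11} S.~Dashkovskiy, H.~Ito, and F.~Wirth, \emph{On a small
gain theorem for ISS networks in dissipative Lyapunov form}, Eur. J.
Control, 17 (2011), pp.~357--365.

\bibitem{DRW10} S.~N. Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth,
\emph{Small gain theorems for large scale systems and construction of
ISS Lyapunov functions}, SIAM J. Control Optim., 48 (2010),
pp.~4089--4118; arXiv:0901.1842.

\bibitem{DIRR15} G.~Dirr, H.~Ito, A.~Rantzer, and B.~S. R\"uffer,
\emph{Separable Lyapunov functions for monotone systems: constructions
and limitations}, Discrete Contin. Dyn. Syst. Ser. B, 20 (2015),
pp.~2497--2526.

\bibitem{Gru21} L.~Gr\"une, \emph{Computing Lyapunov functions using
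deep neural networks}, J. Comput. Dyn., 8 (2021), pp.~131--152.

\bibitem{IDW12} H.~Ito, S.~Dashkovskiy, and F.~Wirth, \emph{Capability
and limitation of max- and sum-type construction of Lyapunov functions
for networks of iISS systems}, Automatica, 48 (2012), pp.~1197--1204.

\bibitem{IJDR13} H.~Ito, Z.-P. Jiang, S.~N. Dashkovskiy, and B.~S.
R\"uffer, \emph{Robust stability of networks of iISS systems:
construction of sum-type Lyapunov functions}, IEEE Trans. Automat.
Control, 58 (2013), pp.~1192--1207.

\bibitem{JMW96} Z.-P. Jiang, I.~M.~Y. Mareels, and Y.~Wang, \emph{A
Lyapunov formulation of the nonlinear small-gain theorem for
interconnected ISS systems}, Automatica, 32 (1996), pp.~1211--1215.

\bibitem{LF26} J.~Liu and M.~Fitzsimmons, \emph{A globally
asymptotically stable planar homogeneous polynomial vector field with no
polynomial Lyapunov function}, arXiv:2607.16171, 2026.

\bibitem{Pee09} M.~M. Peet, \emph{Exponentially stable nonlinear systems
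have polynomial Lyapunov functions on bounded regions}, IEEE Trans.
Automat. Control, 54 (2009), pp.~979--987.

\bibitem{Son89} E.~D. Sontag, \emph{Smooth stabilization implies coprime
factorization}, IEEE Trans. Automat. Control, 34 (1989), pp.~435--443.

\bibitem{ST95} E.~D. Sontag and A.~Teel, \emph{Changing supply functions
in input/state stable systems}, IEEE Trans. Automat. Control, 40 (1995),
pp.~1476--1478.

\bibitem{ZZG26} Y.~Zhao, T.~Zhao, and T.~Gan, \emph{Limits of polynomial
converse Lyapunov theory: global nonexistence and exponential degree
complexity}, arXiv:2612.03890, 2026.

\end{thebibliography}
\end{document}
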